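# The Price of an Unknown Scale in Variational Bayes Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes (VB) neural networks often learn the noise scale $\sigma$ together with the weights. We determine what the variational posterior of $\sigma$ converges to, and when its parametrization matters, for a logistic network with $k$ hidden nodes and $n$ observations. Under a fixed Gaussian prior on the weights, each node uses up one degree of freedom whether or not it fits anything. The VB estimator of $\sigma^2$ is asymptotic to $n\sigma_0^2/(n-k)$ below $k=n$, of order $\sqrt n$ in a critical window, and of order $k-n$ beyond it. The estimator of the regression function is consistent up to $k=n$ and then breaks down, although the true posterior remains consistent. A Bernstein–von Mises theorem shows that credible intervals for $\sigma$ are valid exactly when $k=o(\sqrt n)$, and gives a correction for larger widths. Under a prior whose variance grows with $n$, the breakdown becomes a jump, which we locate with its exact constant. It occurs at a width of order $n\log n/\log\log n$ for an inverse-gamma scale and of order $n\log n$ for a softplus-Gaussian scale. This reverses the ranking of the two families suggested by earlier theory.

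## 1. Introduction

Bayesian neural networks are commonly fitted by mean-field variational inference, which replaces sampling by optimization (Blundell et al., 2015). In regression, the same objective can be used to learn the noise scale. The learned scale then decides how much weight the data receive, so an error in it can spread to the whole fit.

In this article we consider the network
$$f_\theta(x)=\beta_0+\sum_{j=1}^{k}\beta_j\psi\Big(\gamma_{j0}+\sum_{h=1}^p\gamma_{jh}x_h\Big),\qquad \psi(z)=\frac1{1+e^{-z}}.\tag{1}$$
Lee (2000) proved that its posterior is consistent. Bhattacharya and Maiti (2020) proved consistency of the variational posterior for $k\sim n^a$, $a<1$. They proposed two priors for the weights: a fixed Gaussian and a flat Gaussian whose variance grows with $n$. They also proposed two families for the scale: an inverse gamma for $\sigma^2$, and a Gaussian for $\rho$, where $\sigma=\log(1+e^\rho)$. Their proof for the second family requires $a<1/2$, which they describe as its drawback. Their conditions are only sufficient, and two questions remain. What does learning the scale really cost? Is one of the two families really better?

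Most later theory gives upper bounds on contraction rates. See Alquier and Ridgway (2020) and Zhang and Gao (2020) for general results, and Chérief-Abdellatif (2020), Ohn and Lin (2024) and Castillo and Egels (2024) for networks. Variational Bernstein–von Mises theorems are available for regular parametric models (Wang and Blei, 2019; Yan et al., 2025). For exact posteriors, de Jonge and van Zanten (2013) proved one for the error standard deviation.

The closest earlier work concerns failures of the mean-field approximation. Turner and Sahani (2011) showed that it biases parameter learning, and Trippe and Turner (2018) explained why it prunes hidden nodes. Coker et al. (2022) proved that wide mean-field networks with odd activations ignore the data, and Zhang and Randrianarisoa (2026) studied tempering of this limit in linear networks. Both papers fix the data and the noise level, and scale the output by $k^{-1/2}$. In linear regression, Odgers et al. (2026) showed that the predictive variance is overestimated, and Harvey et al. (2026) showed that learning the hyperparameters worsens the fit. The trace identity used by Odgers et al. is the linear counterpart of our Lemma 7.1(a). To our knowledge, the limiting behaviour of a learned scale has not been determined for a nonlinear network whose width grows with $n$.

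*Our contribution:* We answer both questions for every global optimum of the variational objective. The table summarizes the behaviour of $\hat\sigma^2$, the variational posterior mean of $\sigma^2$. The flat prior has variance $\zeta_n^2=\zeta^2n^u$, and $\kappa$ is the limit of $(p+1)k/\{(1+u)n\log n\}$.

| Weight prior | Scale family | Critical width | $\hat\sigma^2$ below it | $\hat\sigma^2$ above it |
|---|---|---|---|---|
| fixed | either | $n$ | $\dfrac{n\sigma_0^2}{n-k}$ | order $k-n$ |
| flat | inverse gamma | $\dfrac{(1+u)\,n\log n}{(p+1)\log\log n}$ | $\sigma_0^2$ | $k\zeta_n^2/2$ |
| flat | softplus | $\dfrac{n\log n}{(p+1)\log(1+1/u)}$ | $\dfrac{\sigma_0^2}{1-\kappa}$ | $n^{1+o(1)}$ |

Under the fixed prior the two families behave alike, and the restriction $a<1/2$ is not needed for consistency. The exponent $1/2$ is instead the threshold for valid credible intervals, in both families. Under the flat prior there are widths at which the softplus family is consistent while the inverse-gamma family returns a constant function.

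Section 2 sets up the model. Section 3 treats the scale under the fixed prior, and Section 4 treats the regression estimator. Section 5 compares the two families under the flat prior. Section 6 is a discussion, and the Appendix contains the supporting results.

## 2. Model and Assumptions

Let $y_i=f_0(x_i)+\xi_i$ for $i\le n$. The $x_i$ are i.i.d. uniform on $[0,1]^p$, with $p$ fixed. The $\xi_i$ are i.i.d. $N(0,\sigma_0^2)$, with $\sigma_0>0$, and are independent of the $x_i$. Except in Theorem 3.2, we assume only that $f_0\in L^2([0,1]^p)$. Throughout, $k=k_n\to\infty$. We append a coordinate $x_0=1$ to each input and write $\psi_\gamma(x)=\psi(\gamma^\top x)$.

**Prior distribution:** Under the prior $\pi$, the entries of $\theta$ are i.i.d. $N(0,\zeta_n^2)$, with one of

- (P1) $\zeta_n=\zeta$;
- (P2) $\zeta_n^2=\zeta^2n^u$, where $u>1$.

The scale is independent of $\theta$, with one of

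- (IG) $\sigma^2$ is inverse gamma with shape $\alpha$ and scale $\lambda$;
- (SP) $\sigma=\log(1+e^\rho)$ and $\rho\sim N(0,\eta^2)$.

Put $\chi=0$ under (IG) and $\chi=\eta^{-2}$ under (SP).

**Variational family:** We take $q=q_\theta\otimes q_\sigma$, where $q_\theta$ is Gaussian with diagonal covariance. The factor $q_\sigma$ is inverse gamma for $\sigma^2$ under (IG), and Gaussian for $\rho$ under (SP). Write $\mathrm{KL}(\cdot)$ for the divergence of a factor from the corresponding marginal of the prior. Write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. Up to a constant, the divergence of $q$ from the posterior is
$$F(q)=\mathrm{KL}(q_\theta)+\mathrm{KL}(q_\sigma)+\frac n2E_q\log\sigma^2+\frac t2Q,\qquad t=nE_q\sigma^{-2},\quad Q=E_q\|y-f_\theta\|_n^2.\tag{2}$$
The function $F$ is continuous in the variational parameters. Since $E_\pi\sigma^{-2n}<\infty$, inequality (F1) of the Appendix gives $F(q)\ge\frac12\mathrm{KL}(q)-C_n$, so a minimizer exists.

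The variational posterior $\pi^*$ is any minimizer, and $F^*=F(\pi^*)$. From now on $t$, $Q$ and $E$ refer to $\pi^*$. We set
$$\hat f=Ef_\theta,\qquad \hat\sigma^2=E\sigma^2,\qquad v=n/t,\qquad T=t\zeta_n^2 .$$
The number $t$ is the weight that the objective gives to the data.

**Consistency:** We call $\pi^*$ consistent if its mass outside each Hellinger neighborhood of the true density tends to zero in probability. Let $d_M(f,g)=\int\min(1,|f-g|)\,dx$, which metrizes convergence in measure. The squared Hellinger distance equals
$$2-2\Big(\frac{2\sigma\sigma_0}{\sigma^2+\sigma_0^2}\Big)^{1/2}\int\exp\Big\{-\frac{(f_\theta-f_0)^2}{4(\sigma^2+\sigma_0^2)}\Big\}dx .$$
Hence consistency means that $|\sigma-\sigma_0|+d_M(f_\theta,f_0)\to0$ under $\pi^*$.

**Node costs:** For a Gaussian law $\nu$ on $\mathbb R^{p+1}$ with diagonal covariance, let
$$\bar\psi_\nu=E_\nu\psi_\gamma,\quad A(\nu)=E_\nu\|\psi_\gamma\|_n^2,\quad W(\nu)=A(\nu)-\|\bar\psi_\nu\|_n^2,\quad S(\nu)=E_\nu|\gamma|^2,$$
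$$J_T(\nu)=\mathrm{KL}(\nu)+\tfrac12\log\{1+TA(\nu)\},\qquad \phi(T)=\min_\nu J_T(\nu),\qquad e(\nu)=J_T(\nu)-\phi(T).$$
Thus $\phi(T)$ is the cost of a node that fits nothing, and $e(\nu)$ is an excess cost. The function $\phi$ is increasing and concave, and $0\le\phi(T)\le\frac12\log(1+T)$.

Under $\pi^*$, let $\beta_j\sim N(m_j,s_j^2)$ and $\gamma_j\sim\nu_j$. Write $\bar\psi_j,A_j,W_j,e_j$ for the values at $\nu_j$, with $\bar\psi_0=A_0=1$ and $W_0=e_0=0$. Define
$$R=\|y-\hat f\|_n^2+\sum_jm_j^2W_j,\qquad \mathcal E=\sum_je_j+\frac{|m|^2}{2\zeta_n^2},\qquad d_j=\frac{TA_j}{1+TA_j}.$$

**Notation:** "Whp" means with probability tending to one under the true model. Limits and $o(\cdot)$ terms are in probability. Bounds written with $O(\cdot)$, $\asymp$, or positive constants $c,C$ hold whp with nonrandom constants. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $D=\lceil\log^5n\rceil$.

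## 3. Variational posterior of $\sigma$ with a fixed prior

In this section we assume (P1) and either (IG) or (SP).

**Theorem 3.1.** *Suppose $k=O(n)$.*

1. *If $(n-k)/\sqrt n\to\infty$, then $\hat\sigma^2=\dfrac{n\sigma_0^2}{n-k}(1+o(1))$.*
2. *If $|n-k|=O(\sqrt n)$, then $\hat\sigma^2\asymp\sqrt n$.*
3. *If $(k-n)/\sqrt n\to\infty$, then $\hat\sigma^2\asymp k-n$.*

The formula in part 1 does not involve $f_0$, $\zeta$ or $p$. It counts nodes, although the network has $(p+2)k+1$ parameters. In least squares with $k$ regressors, the divisor $n-k$ is correct because the fit removes $k$ dimensions of noise. The variational network uses the same divisor but removes almost none.

The proof rests on two expressions for $tQ$. One comes from optimizing the output weights, and the other from optimizing the scale.

*Proof.* By Proposition 7.8, $Q\ge\sigma_0^2/2$. Lemmas 7.1(a) and 7.5 therefore give
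$$tR+\sum_{j=0}^kd_j=tQ=(n+\chi\hat\sigma^2)(1+O(n^{-1/2})),\qquad \hat\sigma^2=\frac nt(1+o(1)).\tag{3}$$
At most $\mathcal E$ nodes have $e_j>1$, and all other nodes have $A_j\ge c$ by Lemma 7.2. Since $A_j\le1$,
$$\frac k{1+T}\le\sum_{j=0}^k(1-d_j)\le\frac{Cn}t+\mathcal E.\tag{4}$$
Proposition 7.8 also gives $\mathcal E+t|R-\sigma_0^2|\le\epsilon t+C_\epsilon$ for every $\epsilon>0$. Combining these facts, for every $\epsilon>0$, whp,
$$(\sigma_0^2+\epsilon)t\ge n-k+\frac k{1+T}-C\sqrt n,\tag{5}$$
$$(\sigma_0^2-\epsilon)t\le n-k+\frac{Cn}t+C\sqrt n.\tag{6}$$

In case 1, (5) gives $t/\sqrt n\to\infty$. The two inequalities then give $t\sigma_0^2/(n-k)\to1$.

In case 2, (6) gives $t\le C\sqrt n$. Then (5) gives $k/(1+T)\le C\sqrt n$, so $t\ge c\sqrt n$.

In case 3, (6) gives $t\le Cn/(k-n)=o(\sqrt n)$. Then (5) gives $k/(1+T)\le(k-n)(1+o(1))$. Since $k=O(n)$, this implies $T\ge cn/(k-n)$.

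In each case the claim follows from $\hat\sigma^2\sim n/t$. ∎

For the limiting distribution of $\sigma^2$ we need an approximation rate. We use the following condition, which holds whenever $f_0$ is itself a finite network.

- (A) There are networks $g_n$ with $r_n\le k_n$ nodes and parameter vectors $\theta_n$ such that $n\|g_n-f_0\|_2^2+r_n\log n+|\theta_n|^2=o(\sqrt n)$.

**Theorem 3.2.** *Suppose (A) holds and $\limsup k/n<1$. Let $\tilde\sigma^2=(n-k)^{-1}\sum_i\xi_i^2$. Then the total variation distance between the law of $\sigma^2$ under $\pi^*$ and $N(\tilde\sigma^2,2\tilde\sigma^4/n)$ tends to zero.*

Suppose $k/\sqrt n\to b\in[0,\infty]$. The equal-tailed credible interval of level $2\Phi(z)-1$ then has limiting coverage
$$\Phi(b/\sqrt2+z)-\Phi(b/\sqrt2-z).$$
This is the nominal level only if $b=0$, and it is zero if $b=\infty$. Multiplying both endpoints by $1-k/n$ restores the nominal level at every width covered by the theorem. The corrected interval is asymptotically as short as if $f_0$ were known.

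*Proof.* Theorem 3.1 gives $t\asymp n$. Apply Lemma 7.3 to $g_n$ with $\delta=n^{-2}$. Since $n\|y-g_n\|_n^2=n\|\xi\|_n^2+o(\sqrt n)$, we obtain
$$\mathcal E+\tfrac t2R\le\tfrac t2\|\xi\|_n^2+o(\sqrt n).$$
Proposition 7.8 now gives $\mathcal E=o(\sqrt n)$ and $R=\|\xi\|_n^2+o(n^{-1/2})$. By (4), $\sum_jd_j=k+o(\sqrt n)$.

In particular $Q$ is bounded, so Lemma 7.5 gives $tQ=n+o(\sqrt n)$. Hence $tR=n-k+o(\sqrt n)$. Dividing the last two relations gives $Q=\tilde\sigma^2+o(n^{-1/2})$. The last assertion of Lemma 7.5 completes the proof. ∎

**Remark 3.3.** If $k=o(n)$, then $\pi^*$ is consistent under both families. Indeed, (3) gives $Q\to\sigma_0^2$, and Proposition 7.8 gives $\|\hat f-f_0\|_n\to0$. Hence $E\|f_\theta-f_0\|_n^2\to0$. By Lemma 7.4, $|\theta|^2\le n\log^{5/2}n$ with $\pi^*$-probability tending to one. On that event, Lemma 7.6 with $r\le n/\log^{3/2}n$ converts this into convergence in $d_M$. Lemma 7.5 gives $\sigma\to\sigma_0$.

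The next result, proved in Section 7.2, shows that the inflation of the scale is caused by the approximation.

**Proposition 3.4.** *If $k=O(n)$, the true posterior probability of $\{|\sigma^2-\sigma_0^2|+\|f_\theta-f_0\|_n>\epsilon\}$ tends to zero for every $\epsilon>0$.*

## 4. Consistency of the variational Bayes estimator

We again assume (P1) and either (IG) or (SP). The estimator $\hat f$ tolerates an inconsistent scale, and even a diverging one, as long as $t\to\infty$. This stops at $k=n$.

**Theorem 4.1.**

1. *If $\limsup k/n\le1$, then $\|\hat f-f_0\|_n\to0$ and $d_M(\hat f,f_0)\to0$.*
2. *If $\liminf k/n>1$, then $t=O(1)$. If also $k=O(n)$, then whp $\hat f$ is uniformly within $1/n$ of a polynomial of degree $D$.*
3. *There are $\delta_p>0$, depending only on $p$, and $\kappa_0<\infty$, not depending on $f_0$, with the following property. Suppose that $\zeta\le\delta_p$ and $\liminf k/n>1$, or that $\liminf k/n\ge\kappa_0$. Suppose that $f_0$ is not almost everywhere a multiple of a single function $\bar\psi_\nu$. Then $\|\hat f-f_0\|_n$ and $d_M(\hat f,f_0)$ are whp bounded away from zero.*

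Part 3 covers every $f_0$ that takes both signs on sets of positive measure. Thus, for $\zeta\le\delta_p$, the estimator is consistent for all $f_0$ if and only if $\limsup k/n\le1$. For any $\zeta$, part 2 limits its accuracy to that of polynomials of degree $D$. For example, the $L^2$ error for $f_0(x)=|x_1-1/2|$ cannot decay faster than a power of $1/\log n$.

*Proof.* (1) Theorem 3.1, applied along subsequences, gives $\hat\sigma^2=o(n)$, so $t\to\infty$. Proposition 7.8 gives convergence in $\|\cdot\|_n$, and Lemma 7.6(b) gives convergence in $d_M$.

(2) Apply Lemma 7.1(d) with $v'=\sqrt{nk}$. Since $\phi(T')\le T'/2$, we get
$$k\phi(T)-\tfrac n2\log T\le C\sqrt{nk}.$$
By Lemma 7.2, $\phi(T)\ge\frac12\log(1+aT)$ for a constant $a\in(0,1)$. Also $\log T\le\log(1+aT)+\log(1/a)$. Therefore
$$(k-n)\log(1+aT)\le C\sqrt{nk},\tag{7}$$
where $C$ does not depend on $f_0$. Hence $t=O(1)$, and $\mathcal E=O(1)$ by Lemma 7.1(b). By Lemma 7.2, all the $S(\nu_j)$ are bounded. Lemma 7.6(c) gives the polynomial approximation.

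(3) By (7), we can choose $\kappa_0$ so that $T\le\delta_p$ whenever $\liminf k/n\ge\kappa_0$. So Lemma 7.7 applies in both cases.

Let $\delta=\|\hat f-f_0\|_n$, and consider the event $\delta\le1$. Lemma 7.1(c) gives
$$|m|^2\le T\big\{\langle\xi,f_0\rangle_n+\langle\xi-\hat f,\hat f-f_0\rangle_n\big\}\le C\delta+o(1).$$
When $\delta$ is small, Lemma 7.7 therefore yields
$$\inf\big\{\|f_0-b\bar\psi_\nu\|_n:\ b\in\mathbb R,\ \mathrm{KL}(\nu)\le K_p\big\}\le C\sqrt\delta+o(1).$$
The functions $\bar\psi_\nu$ appearing here form a compact set of strictly positive continuous functions. By the uniform law of large numbers, the left side converges to the corresponding $L^2$ distance, which is positive. Hence $\delta\ge\delta_0$ whp, for some $\delta_0>0$.

It remains to treat $d_M$. The functions $\hat f-b\bar\psi_{\nu_*}$ of Lemma 7.7 have bounded Lipschitz norm. Indeed, the nodes with $e_j\le1$ contribute at most $C|m|\sqrt{\mathcal E}$. There are $O(1)$ other nodes, each with bounded $m_j$ and $S(\nu_j)$. Since $\|\hat f\|_n\le\|y\|_n$, the number $b$ is also bounded.

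Thus whp $\hat f$ lies in a fixed compact set $\mathcal H$ of continuous functions. On $\mathcal H$, $\|g-f_0\|_n\to\|g-f_0\|_2$ uniformly. Finally, $d_M(\cdot,f_0)$ is bounded away from zero on the compact set $\{g\in\mathcal H:\|g-f_0\|_2\ge\delta_0/2\}$. ∎

**Remark 4.2.** This breakdown is caused by learning the scale. If $\sigma=\sigma_0$ is known, then $t=n/\sigma_0^2$ and $\mathcal E\le Cn$. This bound replaces Lemma 7.4 in the proof of Proposition 7.8, and $\hat f$ is then consistent for every $k=O(n)$.

## 5. Variational posterior with a flat prior

We now assume (P2) and $k=O(n\log n)$. A node that fits nothing can now be saturated over the whole cube. By Lemma 7.9, this costs about $\frac{p+1}2\log\log T$, compared with $\frac12\log T$ under (P1). Up to the prior cost of the scale, Proposition 7.11 reduces the variational problem to minimizing
$$\mathcal P(v')=k\phi(n\zeta_n^2/v')+\frac n2\Big(\log v'+\frac{\sigma_0^2}{v'}\Big),\qquad v'\ge\sigma_0^2.$$
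This function can have a second minimum at a very large variance. The two families differ in how large a variance they can afford.

Put $\bar v=\max(v,\sigma_0^2)=\sigma_0^2e^s$ and $T_0=n\zeta_n^2/\sigma_0^2$. Let $L_0=\log T_0\sim(1+u)\log n$, and define
$$\Delta(s)=\frac2n\big\{\mathcal P(\sigma_0^2e^s)-\mathcal P(\sigma_0^2)\big\}=s+e^{-s}-1-\frac{2k}n\big\{\phi(T_0)-\phi(T_0e^{-s})\big\}.\tag{8}$$
Proposition 7.11 with $v'=\sigma_0^2$ shows that $\Delta(s)\le o(1)$.

### 5.1 Inverse-gamma prior on $\sigma^2$

**Theorem 5.1.** *Assume (IG), and let $k_n^*=\dfrac{(1+u)\,n\log n}{(p+1)\log\log n}$.*

1. *If $\limsup k/k_n^*<1$, then $\pi^*$ is consistent, $\hat\sigma^2\to\sigma_0^2$ and $\|\hat f-f_0\|_n\to0$.*
2. *If $\liminf k/k_n^*>1$, then $\hat\sigma^2/(k\zeta_n^2)\to1/2$ and $\sup_x\big|\hat f(x)-\int f_0\big|\to0$.*

Above the threshold, $\hat\sigma^2$ is asymptotic to the prior variance of $f_\theta(x)$, and $\hat f$ retains only the average response.

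*Proof.* (1) Choose $\kappa'\in(1/2,1)$ larger than $\limsup k/k_n^*$. We bound the last term of (8) by Lemma 7.9, in three ranges.

- For $s\le L_0/2$, it is at most $Cks/(nL_0)=o(s)$.
- For $L_0/2\le s\le\kappa'L_0$, it is $O(k/n)=o(L_0)$.
- For $s\ge\kappa'L_0$, it is at most $2k\phi(T_0)/n\le(k/k_n^*+o(1))L_0$.

Hence $\Delta(s)\le o(1)$ forces $s\to0$. Proposition 7.12 gives the conclusions.

(2) Apply Proposition 7.11 with $v'=k\zeta_n^2$, and put $\bar T=n\zeta_n^2/\bar v\le T_0$. This gives
$$k\phi(\bar T)-\tfrac n2\log\bar T\le Cn\log\log n=o(k).\tag{9}$$
By Lemma 7.9(a), when $L=\log\bar T\ge1$ the left side is at least
$$k\Big(\frac{p+1}2\log L-C\Big)-\frac n2L.$$
This is a concave function of $L$. It exceeds $k$ at a large constant $L_1$, and also at $L_0$ by the hypothesis on $k$. Hence $\log\bar T\le L_1$. Now (9) gives $\phi(\bar T)\to0$, so $\bar T\to0$ by Lemma 7.2. In particular $v=\bar v$, and both $T$ and $t$ tend to zero.

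By Lemma 7.1(b), $\mathcal E+tR\to0$. Therefore $\max_j\mathrm{KL}(\nu_j)\to0$. Since $\zeta_n\to\infty$, Pinsker's inequality shows that $A_j\to1/2$ and $\bar\psi_j(x)\to1/2$, uniformly in $j\ge1$ and $x$. Since $Q\ge s_0^2\to\infty$, Lemma 7.5 applies. It gives
$$n\sim tQ=o(1)+\sum_jd_j\sim kT/2 .$$
Thus $\hat\sigma^2\sim n\zeta_n^2/T\sim k\zeta_n^2/2$.

By Lemma 7.1(c), $|m|^2\le CT\to0$ and $\|\hat f\|_n\le\|y\|_n$. Lemma 7.7 then shows that $\hat f$ is uniformly within $o(1)$ of a bounded constant. Some $j\ge1$ has $m_j^2\le CT/k$. For this $j$, Lemma 7.1(c) gives
$$|\langle y-\hat f,\bar\psi_j\rangle_n|\le C(kT)^{-1/2}\to0.$$
So the constant converges to $\int f_0$. ∎

### 5.2 Normal prior on softplus-transformed $\sigma$

**Theorem 5.2.** *Assume (SP) and suppose that*
$$\frac{(p+1)k}{(1+u)\,n\log n}\to\kappa\in[0,\infty).$$
*Let $\kappa^*=\{(1+u)\log(1+1/u)\}^{-1}$, which lies in $(0,1)$.*

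1. *If $\kappa<\kappa^*$, then $\hat\sigma^2\to\sigma_0^2/(1-\kappa)$ and $\|\hat f-f_0\|_n\to0$. In this range, $\pi^*$ is consistent if and only if $\kappa=0$.*
2. *If $\kappa>\kappa^*$, then $\log\hat\sigma^2/\log n\to1$.*

For example, let $k\sim n\log n/\sqrt{\log\log n}$. The softplus family is then consistent for every $f_0\in L^2$, whereas the inverse-gamma family estimates every $f_0$ by a constant.

*Proof.* By Jensen's inequality and Lemma 7.4,
$$v\le\hat\sigma^2\le2+2E\rho^2\le Cn\log^2n.$$
Hence $\tau=s/L_0$ is at most $\tau_*+o(1)$, where $\tau_*=1/(1+u)$. In this range Lemma 7.9(b) gives, uniformly,
$$\Delta(s)=s+e^{-s}-1+(\kappa+o(1))L_0\log(1-s/L_0).$$
The function $-\log(1-\tau)/\tau$ is increasing and equals $1/\kappa^*$ at $\tau_*$.

If $\kappa<\kappa^*$, it follows that $\Delta(s)\ge cs-1$, so $s$ is bounded. On bounded sets, $\Delta(s)$ converges uniformly to $(1-\kappa)s+e^{-s}-1$. The unique minimizer of this limit is $-\log(1-\kappa)$. Proposition 7.11 gives $\bar v\to\sigma_0^2/(1-\kappa)$, and Proposition 7.12 gives part 1.

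If $\kappa>\kappa^*$, let $h(\tau)=\tau+\kappa\log(1-\tau)$. Proposition 7.11 with $v'=n$ gives $h(\tau)\le h(\tau_*)+o(1)$. The function $h$ is concave, with $h(0)=0$ and $h(\tau_*)<0$. Hence $\tau\to\tau_*$, that is, $v=n^{1+o(1)}$. The bounds on $\hat\sigma^2$ above give part 2. ∎

**Remark 5.3.** The Gaussian tail of $\rho$ is what makes the sieve condition of Bhattacharya and Maiti (2020) hard to verify for this family. Here a Gaussian tail is an advantage. It keeps $\sigma^2$ below $n^{1+o(1)}$, and so rules out the solution of Theorem 5.1(2).

## 6. Discussion

A mean-field network attributes the variance of its own unused nodes to the observation noise. Under a fixed prior this produces the factor $n/(n-k)$. The factor can be removed from inference on $\sigma$ when $\limsup k/n<1$, but beyond $k=n$ the data carry only a bounded total weight. A flat prior lets unused nodes saturate and postpones the failure. The failure is then abrupt, and its location depends on the scale family.

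Our results have three limitations.

- They concern global optima, which an algorithm may not find.
- The separation in Section 5 is a factor of order $\log\log n$, so it is an asymptotic comparison.
- For $\zeta>\delta_p$ and $1<\lim k/n<\kappa_0$, we prove Theorem 4.1(2) but not inconsistency of $\hat f$. That would require more information about the minimizers of $J_T$ when it is not convex.

## 7. Appendix

We use the following standard facts.

- (F1) $E_qh\le\mathrm{KL}(q\|\pi)+\log E_\pi e^h$. Combining this with Markov's inequality is the usual PAC-Bayes argument (Catoni, 2007).
- (F2) $P(\chi^2_d>2d+3x)\le e^{-x}$ (Laurent and Massart, 2000).
- (F3) Suppose a function is analytic and bounded by $1$ inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho$. Then on $[-1,1]$ it is within $2\varrho^{-D}/(\varrho-1)$ of a polynomial of degree $D$ (Trefethen, 2013, Theorem 8.2).
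- (F4) For a class of sets with shatter coefficient $\mathsf S(n)$, we have $P(\sup|P_n-P|>\epsilon)\le8\mathsf S(n)e^{-n\epsilon^2/32}$. The positivity sets of a $d$-dimensional linear space of functions have $\mathsf S(n)\le(n+1)^d$ (Devroye et al., 1996, Chapters 12–13).
- (F5) Networks of the form (1) are dense in $L^2([0,1]^p)$ (Hornik et al., 1989).

We often standardize a node by writing $\gamma=\zeta_n(\mu+\varsigma\odot N)$, with $N$ standard normal. Then
$$\mathrm{KL}(\nu)=\tfrac12(|\mu|^2+|\varsigma|^2-p-1)-\sum_{h=0}^p\log\varsigma_h .\tag{10}$$
This is $1$-strongly convex in $(\mu,\varsigma)$ and has compact sublevel sets.

### 7.1 General Lemmas

For $t'>0$, let $G(t')$ be the minimum of $\mathcal E+\frac{t'}2R$ over all $m$ and $(\nu_j)$, with $\mathcal E$ computed at $T'=t'\zeta_n^2$.

**Lemma 7.1.**

*(a) $s_j^2=\zeta_n^2/(1+TA_j)$ and $tQ=tR+\sum_{j=0}^kd_j$.*

*(b) $\mathcal E+\frac t2R=G(t)$, and $G(t')\le\frac{t'}2\|y\|_n^2$ for all $t'$.*

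*(c) $m_j(1+TW_j)=T\langle y-\hat f,\bar\psi_j\rangle_n$. Moreover, $|m|^2\le T\langle y-\hat f,\hat f\rangle_n$, $\|\hat f\|_n\le\|y\|_n$, and $e_j\le\frac12(\zeta_n^{-2}+t)m_j^2$.*

*(d) For $v'\ge\min(1,\sigma_0^2)$ and $t'=n/v'$,*
$$k\phi(T)+\tfrac n2\log v\le F^*\le k\phi(T')+G(t')+\tfrac n2\log v'+C\chi v'+C\log(nv').$$

*Proof.* By independence, $Q=R+\sum_js_j^2A_j$. The terms of (2) that involve $s_j$ are minimized at the value in (a). At that value,
$$\mathrm{KL}(q_{\beta_j})+\tfrac t2s_j^2A_j=\frac{m_j^2}{2\zeta_n^2}+\tfrac12\log(1+TA_j).$$
Thus
$$\mathrm{KL}(q_\theta)+\tfrac t2Q=\tfrac12\log(1+T)+k\phi(T)+\mathcal E+\tfrac t2R.$$
This gives (a) and the first part of (b). For the second part, take $m=0$ and let every $\nu_j$ minimize $J_{T'}$.

The first identity in (c) is stationarity in $m_j$. Multiplying it by $m_j$ and summing gives the next two claims. As a function of $m_j$, the objective is a quadratic with second derivative $\zeta_n^{-2}+tA_j$. Setting $m_j=0$ therefore raises it by at most $\frac12(\zeta_n^{-2}+t)m_j^2$. Replacing $\nu_j$ by a minimizer of $J_T$ then lowers it by $e_j$. Optimality gives the last claim.

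The lower bound in (d) follows from Jensen's inequality, $E\log\sigma^2\ge\log v$. For the upper bound, choose $q_\sigma$ with $E_q\sigma^{-2}=1/v'$. Take an inverse gamma with shape $n$ under (IG), and a Gaussian with variance $n^{-2}$ under (SP). In both cases $E_q\log\sigma^2=\log v'+O(1/n)$; under (SP) this holds because $\log\sigma$ is $1$-Lipschitz in $\rho$. Also $\mathrm{KL}(q_\sigma)\le C\chi v'+C\log(nv')$. ∎

**Lemma 7.2.** *If $\mathrm{KL}(\nu)\le K$, then $A(\nu)\ge a(K,p)>0$. Hence $\phi(T)\ge c\min(1,T)$. Under (P1), uniformly in $T$ and the design,*
$$\tfrac12\mathrm{KL}(\nu)-C\le e(\nu)\le\mathrm{KL}(\nu)+C,\qquad S(\nu)\le C\{1+e(\nu)\}.$$
*For $\zeta\le1$, the constants depend only on $p$.*

*Proof.* We have $A(\nu)\ge\frac14\min_x\nu(\gamma^\top x>0)$. The right side is bounded below on each sublevel set of (10). This proves the first two claims.

Under (P1), (10) gives $S(\nu)\le\zeta^2\{4\mathrm{KL}(\nu)+2(p+1)\}$. Since $\psi(z)\ge\frac12e^{-|z|}$, Jensen's inequality gives
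$$\tfrac12\log A(\nu)\ge-\log2-\sqrt{(p+1)S(\nu)}\ge-\tfrac12\mathrm{KL}(\nu)-C.$$
Also $A(1+T)\le1+TA\le1+T$. Hence
$$\tfrac12\mathrm{KL}(\nu)-C\le J_T(\nu)-\tfrac12\log(1+T)\le\mathrm{KL}(\nu).$$
In particular $-C\le\phi(T)-\frac12\log(1+T)\le0$, and the remaining claims follow. ∎

**Lemma 7.3.** *Let $g$ be a network with $r\le k$ nodes and parameter $\theta^g=(\beta^g,\gamma^g)$, and let $0<\delta\le1$. Under (P1), for all $t'$,*
$$G(t')\le\frac{t'}2\big(\|y-g\|_n+C\delta|\beta^g|_1\big)^2+C\big\{|\theta^g|^2+r\log(e/\delta)\big\}.$$
*Consequently, for every $\epsilon>0$, whp $G(t')\le\frac{t'}2(\sigma_0^2+\epsilon)+C_\epsilon$ for all $t'$. Under (P2), the last bound holds with $C_\epsilon\log n$ in place of $C_\epsilon$, provided $T'\le n^{u+2}$.*

*Proof.* For $j\le r$, take $m_j=\beta_j^g$ and $\nu_j=N(\gamma_j^g,\delta^2I)$. Give the other nodes mean zero and a minimizer of $J_{T'}$. Since $\psi$ is Lipschitz, $\sqrt R\le\|y-g\|_n+C\delta|\beta^g|_1$.

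Under (P1), bound $\mathcal E$ by Lemma 7.2. Under (P2), with $g$ and $\delta$ fixed, $e_j\le J_{T'}(\nu_j)\le C\log n$. The last two claims follow from (F5) and the law of large numbers. ∎

Let $\mathcal L$ denote the likelihood and $\mathcal L_0$ its value at the truth. For every prior $\tilde\pi$ and every set $B$, the expectation of $\int_B(\mathcal L/\mathcal L_0)\,d\tilde\pi$ is $\tilde\pi(B)$.

**Lemma 7.4.** *If $k=O(n\log n)$, then whp*
$$\zeta_n^{-2}E|\theta|^2+\chi E\rho^2\le Cn\log^2n,\qquad \log(1/v)\le3\sqrt n\log^2n.$$
*The term in $\rho$ is absent under (IG).*

*Proof.* Lemma 7.1(d) gives $F^*\le Cn\log^2n$. Let $\tilde\pi$ be the prior with all Gaussian variances doubled. By Markov's inequality, whp $\int(\mathcal L/\mathcal L_0)\,d\tilde\pi\le n$. Also $|\log\mathcal L_0|=O(n)$. So (F1) gives
$$F^*\ge E\log(\tilde\pi/\pi)-Cn.$$
Since $\log(\tilde\pi/\pi)=\frac14(\zeta_n^{-2}|\theta|^2+\chi\rho^2)-O(k)$, the first claim follows.

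Under (IG), the optimal $q_\sigma$ has shape $\alpha+n/2$ and scale $\lambda+nQ/2$. Hence $1/v\le Cn$.

Under (SP), $\log\sigma\ge-|\rho|-1$, so $\frac n2E\log\sigma^2\ge-Cn^{3/2}\log n$. Let $B=\sqrt n\log^2n$, and suppose that $Q\le e^{-2B}$. Then the choice $\rho\sim N(-B,1)$ makes the last three terms of (2) at most $-nB+CB^2+Cn$. This is less than their value at $\pi^*$, which is a contradiction. So $Q>e^{-2B}$. Finally, $\frac t2Q\le F^*+Cn^{3/2}\log n\le n^2$, which gives $1/v\le2ne^{2B}$. ∎

**Lemma 7.5.** *Suppose $Q\ge c>0$. Then*
$$tQ=(n+\chi\hat\sigma^2)(1+O(n^{-1/2})),\qquad \hat\sigma^2=v(1+O(n^{-1/2})),\qquad E|\sigma^2/\hat\sigma^2-1|\to0.$$
*If also $Q\le C$, then $tQ=n+o(\sqrt n)$, and the law of $\sqrt{n/2}\,(\sigma^2/Q-1)$ under $\pi^*$ converges to $N(0,1)$ in total variation.*

*Proof.* Under (IG), all claims follow from the explicit form of $q_\sigma$ and the local limit theorem for gamma laws.

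Under (SP), put $w=\log\sigma$. The optimal Gaussian minimizes $EU$ minus the logarithm of its standard deviation, where
$$U=\tfrac\chi2\rho^2+nw+\tfrac n2Qe^{-2w}.$$
Let $h=d\rho/dw=(1+e^{-\rho})\log(1+e^\rho)$, viewed as a function of $\rho$. Then $h>1$ and $0<h'<\min(1,e^\rho/2)$. Hence $h+\rho h'>0$, so $\rho^2$ and $U$ are convex in $w$.

Denote values at the minimizer of $U$ by a star. The first-order condition is
$$N:=nQ/\sigma_*^2=n+\chi\rho_*h_*.$$
If $\rho_*<0$, this gives $\sigma_*^2>Q$. So in all cases $\rho_*\ge-C$. It follows that $N=n+\chi\sigma_*^2+O(1)$, that $|\rho_*|\le Ch_*$, and that $\omega:=h_*/\sqrt N\le C$.

Write $\rho=\rho_*+\omega z$ and $V=w-w_*$. The bounds on $h$ give
$$(1+|\rho-\rho_*|)^{-1}\le h/h_*\le1+|\rho-\rho_*|/h_*.$$
Therefore
$$\log\big(1+|z|/\sqrt N\big)\le|V|\le|z|(1+C|z|)/\sqrt N,\qquad |\omega z-h_*V|\le C\omega^2z^2(1+|z|)/h_*.\tag{11}$$
Furthermore,
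$$U-U_*=\tfrac N2\big(e^{-2V}-1+2V\big)+\tfrac\chi2\big(\rho^2-\rho_*^2-2\rho_*h_*V\big).$$
The second bracket is nonnegative by convexity, and it is at most $C\omega^2z^2(1+|z|)$ by (11). Hence $E(U-U_*)\le C$ when $z\sim N(0,1)$.

In the other direction, $U-U_*\ge cN\min(V^2,|V|)$. By (11), this is at least $2\log(1+|z|)-C$ for large $n$. So the optimal law $z\sim N(a,b^2)$ satisfies
$$2E\log(1+|z|)-\log b\le C.$$
Thus $a$ and $\log b$ are bounded. Now (11) gives $E|e^{\pm2V}-1|=O(n^{-1/2})$, which proves the first three claims.

If $Q\le C$, then $N=n+O(1)$, $\omega=O(n^{-1/2})$ and $V=z/\sqrt N+O((z^2+|z|^3)/n)$. The objective converges, locally uniformly in $(a,b)$, to $a^2+b^2-\log b$. Hence $a\to0$ and $b^2\to1/2$. This gives $tQ=NEe^{-2V}=n+o(\sqrt n)$. The increasing map $z\mapsto\sqrt{n/2}\,(\sigma^2/Q-1)$ converges to $\sqrt2z$ locally in $C^1$. Scheffé's theorem completes the proof. ∎

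Set $u=0$ under (P1). Let $\mathcal G_r$ be the class of functions that are uniformly within $1/n$ of a function
$$P+\sum_{j=1}^rb_j\bar\psi_{\nu_j}.$$
Here $P$ is a polynomial of degree at most $D$, the $\nu_j$ may be degenerate, and $|b_j|,S(\nu_j)\le n^{u+3}$.

**Lemma 7.6.**

*(a) Whp, for all $r\le n$ and all $g\in\mathcal G_r$,*
$$\|y-g\|_n^2\ge\|\xi\|_n^2+\tfrac12\|g-f_0\|_n^2-C(D^p+r\log n)/n.$$

*(b) If $r=o(n/\log n)$, then $d_M(g,f_0)\le\|g-f_0\|_n+o(1)$ uniformly in $g\in\mathcal G_r$.*

*(c) If $S(\nu)\le\log^4n$, then $\bar\psi_\nu$ is uniformly within $n^{-4}$ of a polynomial of degree $D$.*

*Proof.* The function $\bar\psi_\nu(x)$ is Lipschitz in the means and standard deviations of $\nu$, uniformly in $x$. Round these parameters to a grid of mesh $n^{-u-6}$. Then $g$ is within $2/n$ of a function $g'$ such that $g'-f_0$ lies in one of $n^{Cr}$ fixed linear spaces. Each space has dimension at most $(D+1)^p+r+1$.

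Apply (F2) to the projection of $\xi$ onto each space, and take a union bound. This gives
$$2|\langle\xi,g'-f_0\rangle_n|\le\tfrac14\|g'-f_0\|_n^2+C(D^p+r\log n)/n.$$
Part (a) follows on expanding the square.

For (b), the sets $\{|g'-f_0|>a\}$ with $a>0$ have shatter coefficient $e^{o(n)}$. Apply (F4) and integrate over $a\in(0,1)$.

For (c), Gaussian concentration gives $|\gamma|\le2\log^3n$ outside an event of probability $e^{-(\log n)^2/2}$. Off that event, $|\gamma^\top x|\le M=C\log^3n$. The function $\psi$ is analytic and bounded by $1$ on the strip $|\mathrm{Im}\,z|\le\pi/2$. By (F3), on $[-M,M]$ it is within $2M(1+1/M)^{-D}\le e^{-c\log^2n}$ of a polynomial of degree $D$. Substitute $\gamma^\top x$ into this polynomial and integrate over the good event. ∎

**Lemma 7.7.** *There are constants $\delta_p\in(0,1)$ and $K_p$ with the following property. Suppose $T\le\delta_p$, or suppose (P1) holds with $\zeta\le\delta_p$. Then $J_T$ has a unique minimizer $\nu_*$, with $\mathrm{KL}(\nu_*)\le K_p$, and*
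$$e(\nu)\le1\ \Longrightarrow\ \|\bar\psi_\nu-\bar\psi_{\nu_*}\|_\infty\le C\sqrt{e(\nu)}.$$
*Under (P1), the same bound holds in Lipschitz norm. If $(\zeta_n^{-2}+t)|m|^2\le2$, then with $b=\sum_{j\ge1}m_j$,*
$$\|\hat f-b\bar\psi_{\nu_*}\|_\infty\le|m|+C(\zeta_n^{-2}+t)^{1/2}|m|^2.$$

*Proof.* In both cases, $\{e\le1\}$ is contained in a convex compact set $\mathcal K=\{\mathrm{KL}\le K_p\}$. This follows from $\phi(1)\le1$ in the first case and from Lemma 7.2 in the second.

On $\mathcal K$, differentiate the Gaussian density and use the Cauchy–Schwarz inequality. For any function $H$ and any constant $a$, the first two derivatives of $E_\nu H$ in $(\mu,\varsigma)$ are at most $C_p\{E_\nu(H-a)^2\}^{1/2}$.

Take $H=\psi_\gamma(x)^2$ and $a=1/4$. Then the first two derivatives of $A$ are at most $C_p\min(1,\zeta_n)$. Also $A$ is bounded below on $\mathcal K$. So the Hessian of $\frac12\log(1+TA)$ has norm at most $C_p\min(1,T)\min(1,\zeta_n)$. This is at most $1/2$ when $\delta_p$ is small.

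Thus $J_T$ is $\frac12$-strongly convex on $\mathcal K$, and
$$e(\nu)\ge\tfrac14|(\mu,\varsigma)-(\mu_*,\varsigma_*)|^2.$$
Taking $H=\psi_\gamma(x)$ and $H=\partial_{x_h}\psi_\gamma(x)$ gives the two bounds on $\bar\psi_\nu-\bar\psi_{\nu_*}$. The last claim follows from the bound on $e_j$ in Lemma 7.1(c). ∎

### 7.2 Propositions for Theorems 3.1, 3.2 and 4.1

**Proposition 7.8.** *Assume (P1) and $k=O(n)$. Whp, $\hat f\in\mathcal G_r$ for some $r\le Cn/\log^2n$. Moreover $Q\ge\sigma_0^2/2$, $t\le Cn$, and*
$$R\ge\|\xi\|_n^2+\tfrac12\|\hat f-f_0\|_n^2-\frac Cn\Big(D^p+\frac{\mathcal E}{\log^3n}\Big).\tag{12}$$
*For every $\epsilon>0$, whp,*
$$\mathcal E+t|R-\sigma_0^2|+t\|\hat f-f_0\|_n^2\le\epsilon t+C_\epsilon.$$

*Proof.* Let $r$ be the number of nodes with $S(\nu_j)>\log^4n$. Lemma 7.4 gives $r\le Cn/\log^2n$ and $\sum_j|m_j|\le n^2$. Lemma 7.2 gives $r\le C\mathcal E/\log^4n$. By Lemma 7.6(c), $\hat f\in\mathcal G_r$. Lemma 7.6(a) now gives both (12) and $Q\ge R\ge\sigma_0^2-o(1)$.

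So Lemma 7.5 applies. If $t\ge n$, then $\hat\sigma^2\le2$ and $tQ\le3n$. Hence $t\le Cn$ in all cases.

Substitute (12) into $\mathcal E+\frac t2R=G(t)$ to obtain
$$\tfrac12\mathcal E+\tfrac t4\|\hat f-f_0\|_n^2\le G(t)-\tfrac t2\|\xi\|_n^2+CD^pt/n.$$
Finally, apply Lemma 7.3 to this inequality and to $\frac t2R\le G(t)$. ∎

*Proof of Proposition 3.4.* Let $\mathcal F_n$ be the set on which $|\theta|^2\le n^2$ and at most $r=\lceil n/\log^2n\rceil$ nodes have $|\gamma_j|^2>\log^4n$. Then
$$\pi(\mathcal F_n^c)\le e^{-cn^2}+2^ke^{-cr\log^4n}\le e^{-n}.$$
So whp $\int_{\mathcal F_n^c}(\mathcal L/\mathcal L_0)\,d\pi\le e^{-n/2}$. On $\mathcal F_n$ we have $f_\theta\in\mathcal G_r$. Lemma 7.6(a) then gives $\log(\mathcal L/\mathcal L_0)\le-c_\epsilon n$ on the part of $\mathcal F_n$ lying in the event of the proposition.

For the denominator, fix a small $\delta>0$ and a network $g$ with $\|g-f_0\|_2<\delta$. With prior probability bounded below, the following three events occur:

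- $|\sigma^2-\sigma_0^2|<\delta$;
- the bias and the first few nodes approximate $g$ uniformly within $\delta$;
- all remaining nodes have $|\gamma_j|^2\le\log^4n$.

Condition on the $\gamma_j$ of the remaining nodes. Their sum is within $n^{-4}\sum_j|\beta_j|$ of a centered Gaussian polynomial $P$. This polynomial lies in a space of dimension at most $(D+1)^p$, and its expected squared empirical norm is at most $Ck$. Hence $\|P\|_n\le\delta$ with probability at least $n^{-CD^p}$. The event $\sum_j|\beta_j|>n^2$ has probability at most $e^{-cn}$.

Therefore, on a set of prior mass $e^{-o(n)}$, we have $\|f_\theta-f_0\|_n\le4\delta$ and $\log(\mathcal L/\mathcal L_0)\ge-C\delta n$. Choosing $\delta$ small enough completes the proof. ∎

### 7.3 Lemmas and Propositions for Theorems 5.1 and 5.2

Throughout this section we assume (P2) and $k=O(n\log n)$.

**Lemma 7.9.** *Whp, the following hold.*

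*(a) $\phi(T)\ge\frac{p+1}2\log\log T-C$ for $T\ge e$, and $\phi(T)\le\frac{p+1}2\log\log T+C$ for $e\le T\le n^{u+2}$.*

*(b) Uniformly in $\sqrt n\le T_1\le T_2\le n^{u+2}$,*
$$\phi(T_2)-\phi(T_1)=(1+o(1))\frac{p+1}2\log\frac{\log T_2}{\log T_1}.$$

*Proof.* Put $L=\log T$ and $\bar\varsigma=\max_h\varsigma_h$. Define
$$Z=|\mu|/\bar\varsigma,\qquad \varsigma(x)^2=\sum_h\varsigma_h^2x_h^2,\qquad z(x)=-\mu^\top x/\varsigma(x).$$
For $\mu\ne0$, (10) gives
$$\mathrm{KL}(\nu)+\tfrac{p+1}2\ge\big\{\tfrac12|\mu|^2-(p+1)\log|\mu|\big\}+(p+1)\log Z+\sum_h\log(\bar\varsigma/\varsigma_h).\tag{13}$$

(a) Whp a fraction at least $2^{-p-1}$ of the design lies in $[\frac12,1]^p$, where $|z(x)|\le2\sqrt{p+1}\,Z$. Hence $A\ge e^{-C_1(1+Z^2)}$. If $C_1(1+Z^2)\le L/2$, then $J_T\ge L/4$. Otherwise, (13) gives $\mathrm{KL}\ge\frac{p+1}2\log L-C$. This proves the lower bound.

For the upper bound, take $\mu=(-1,0,\dots,0)$ and $\varsigma_h^2=1/\{8(p+1)L\}$. Then
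$$A\le\max_x\nu(\gamma^\top x>-\zeta_n/2)+e^{-\zeta_n}\le2/T,$$
and $\mathrm{KL}\le\frac{p+1}2\log L+C$.

(b) Here $L\asymp\log n$. Let $\nu$ minimize $J_T$. The upper bound in (a) excludes the first alternative above. So $Z^2\ge cL$ and $TA\le C$. Each of the three terms on the right of (13) is then within a constant of its lower bound. Hence $|\mu|\asymp1$ and $\varsigma_h\asymp L^{-1/2}$ for every $h$. In particular, both $|z|$ and its Lipschitz constant are $O(\sqrt L)$.

The function $\psi^2$ is the distribution function of a variable $Y$ with exponential tails. Therefore
$$a(x):=E_\nu\psi_\gamma(x)^2=E_Y\bar\Phi(z'),\qquad z'=z(x)+\frac Y{\zeta_n\varsigma(x)}.$$
We have $|z'-z(x)|\le n^{-1/3}$ outside an event of probability $e^{-c\log^2n}$, while $\bar\Phi(z(x))\ge n^{-C}$. So $a(x)\sim\bar\Phi(z(x))$ uniformly in $x$.

Let $z_*=\min_xz(x)$. Whp every ball of radius $1/L$ centered in the cube contains a fraction at least $cL^{-p}$ of the design. Thus
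$$cL^{-p}\,\bar\Phi\big(z_*+C/\sqrt L\big)\le A\le2\bar\Phi(z_*).$$
Since $A\le C/T$, it follows that $z_*>0$ and $z_*^2\sim2\log(1/A)\asymp L$.

Replace $\varsigma$ by $e^\epsilon\varsigma$, and let a dot denote the derivative at $\epsilon=0$. Then
$$\dot a(x)=E_Y\,z'\Phi'(z')\sim z(x)^2a(x).$$
For any $\delta>0$, the points with $z(x)^2>(1+\delta)z_*^2$ contribute $o(A)$ to both $A$ and $\dot A$. Hence $\dot A/A\sim2\log(1/A)$.

By (10), the derivative of $\mathrm{KL}$ is $|\varsigma|^2-p-1$. With $d=TA/(1+TA)$, stationarity of $J_T$ therefore gives $d\log(1/A)\to p+1$. Consequently $c/L\le TA\le C$. So $\log(1/A)\sim L$ and $d\sim(p+1)/L$.

The concave function $\phi$ satisfies $T\phi'(T)=d/2$ wherever it is differentiable. Integrating gives (b). ∎

Fix a small $\epsilon>0$, depending only on $u$. Let $b=\zeta_nn^{-\epsilon}$ and
$$H=\Big\{\gamma:\ \big|\max_i\gamma^\top x_i\big|\le b\Big\}.$$
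Conditioning on the slopes and integrating over the bias shows that $\pi(H)\le n^{-\epsilon}$. Define
$$I_1=\{j\ge1:\ n\zeta_n^2A_j\ge n^\epsilon\},\qquad I_2=\{j\ge1:\ j\notin I_1,\ \nu_j(H)\ge\tfrac12\},\qquad I=I_1\cup I_2.$$
Call the nodes outside $I$ *silent*. Let
$$f_I=\beta_0+\sum_{j\in I}\beta_j\psi_{\gamma_j},\qquad Q_I=E\|y-f_I\|_n^2,\qquad Q^\circ=Q-\sum_{j\text{ silent}}s_j^2A_j.$$

**Lemma 7.10.** *With $\pi^*$-probability tending to one, $|f_\theta-f_I|\le1/n$ on the convex hull of the design. Moreover,*
$$Q^\circ/v\ge(1-o(1))Q_I/v-o(1),\qquad \|\hat f-Ef_I\|_n=o(1)(1+\sqrt Q).$$

*Proof.* Let $j$ be silent, and write $\gamma_j^\top x_i\sim N(-M_i,S_i^2)$. Then
$$\sum_i\bar\Phi(M_i/S_i)\le4nA_j\le Cn^{\epsilon-u}\le1/10.$$
So $M_i\ge S_i$. Since $\nu_j(H)<1/2$, we also have $\nu_j(\gamma^\top x_i<-b)\ge2/5$ for every $i$. This gives $M_i\ge b-0.26S_i$, and hence $M_i\ge b/2$.

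Put $\ell=\epsilon b/2$. For $z\ge0$, we have $\bar\Phi((1-\epsilon)z)\le C\bar\Phi(z)^{1-2\epsilon}$. By Hölder's inequality,
$$\nu_j\Big(\max_i\gamma^\top x_i>-\ell\Big)\le Cn^{2\epsilon}n^{(\epsilon-u)(1-2\epsilon)}\le n^{-1-\epsilon},\qquad \ell\ge n^{1/2+\epsilon}.$$
Both inequalities hold for small $\epsilon$ because $u>1$.

Let $\Omega$ be the event that $\max_i\gamma_j^\top x_i\le-\ell$ for all silent $j$. Then $\pi^*(\Omega)\to1$, and $\Omega$ is independent of $f_I$. On $\Omega$, every silent $\psi_{\gamma_j}$ is at most $e^{-\ell}$ on the convex hull of the design. By Lemma 7.4, $\sum_jE|\beta_j|\le n^C$. This proves the first claim.

Let $g=\sum_{j\text{ silent}}m_j\psi_{\gamma_j}$, so that $Q^\circ=E\|y-f_I-g\|_n^2$. Restricting this expectation to $\Omega$ gives
$$\sqrt{Q^\circ}\ge\sqrt{\pi^*(\Omega)Q_I}-n^Ce^{-\ell}.$$
By Lemma 7.4, $n^Ce^{-\ell}/\sqrt v\le1/n$. This proves the second claim.

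Finally, $\hat f-Ef_I=Eg$ and $E\|g-Eg\|_n^2\le Q$. By the Cauchy–Schwarz inequality,
$$\|Eg\|_n\le n^Ce^{-\ell}+\big\{\pi^*(\Omega^c)(\|Eg\|_n^2+Q)\big\}^{1/2},$$
which proves the third claim. ∎

The next proposition excludes optima that fit the noise. A direct application of (F1) shows only that such solutions are no better to leading order. We show that each node in $I$ incurs a further cost of order $\log n$.

**Proposition 7.11.** *Uniformly in $\sigma_0^2\le v'\le n^{u+2}$,*
$$\mathcal P(\bar v)\le\mathcal P(v')+C\chi v'+o(n).$$
*On the event $v\le\log n$, we have $|I|=o(n/\log n)$.*

*Proof.* Lemmas 7.1(d) and 7.3 give
$$F^*\le\mathcal P(v')+C\chi v'+o(n).\tag{14}$$
If $v>\log n$, Lemma 7.1(d) gives $F^*\ge\mathcal P(v)-o(n)$, and the proof is complete. So suppose $v\le\log n$. Put $r_1=|I_1|$, $r_2=|I_2|$ and $r=r_1+r_2$.

*Step 1: separating the nodes.* Each silent node satisfies
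$$\mathrm{KL}(q_{\beta_j})+\mathrm{KL}(\nu_j)+\tfrac t2s_j^2A_j\ge\phi(T).$$
For $j\in I_1$, we have $TA_j\ge n^\epsilon/v$. By Lemma 7.1(a),
$$\mathrm{KL}(q_{\beta_j})\ge\tfrac12\log(1+TA_j)-\tfrac12\ge\tfrac\epsilon3\log n+\tfrac12\log_+(1/v).$$
Let $\vartheta$ collect $\gamma_j$ for $j\in I_1$ and $(\beta_j,\gamma_j)$ for $j\in I_2$. Then
$$F^*\ge(k-r)\phi(T)+r_1\Big\{\frac\epsilon3\log n+\frac12\log_+\frac1v\Big\}+\mathrm{KL}(q_\vartheta)+\frac n2\Big(\log v+\frac{Q^\circ}v\Big).\tag{15}$$

*Step 2: the cost of fitting noise.* Condition on the design, and first suppose that $r_1\le n-5$. For each $\vartheta$, choose a subspace of $\mathbb R^n$ of dimension $r'=r_1+2$, not depending on $\xi$. Require it to contain the vectors of values of
$$1,\qquad \psi_{\gamma_j}\ (j\in I_1),\qquad f_0-\sum_{j\in I_2}\beta_j\psi_{\gamma_j}.$$
Let $X_\vartheta$ be the fraction of $|\xi|^2$ orthogonal to this subspace, and let $\bar X=EX_\vartheta\le1$. Then $Q_I\ge\bar X\|\xi\|_n^2$.

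For fixed $\vartheta$, the variable $X_\vartheta$ has the $\mathrm{Beta}((n-r')/2,\,r'/2)$ law. With $a=(n-r_1-4)/2$,
$$E_\xi X_\vartheta^{-a}=\frac{\Gamma(n/2)}{\Gamma(r'/2+1)\,\Gamma((n-r')/2)}\le\Big(\frac{en}{r'}\Big)^{r'/2}\le\exp\Big\{\frac\epsilon6r_1\log n+o(n)\Big\}.$$
For the last inequality, treat the cases $r'\ge en^{1-\epsilon/3}$ and $r'<en^{1-\epsilon/3}$ separately. If $r_1>n-5$, set $a=0$ and $X_\vartheta=0$, with the convention $a\log X_\vartheta=0$. The final bound then still holds.

Apply (F1) to
$$h=-a\log X_\vartheta+\epsilon\log n\sum_{j\in I_2}1_H(\gamma_j).$$
Since $\pi(H)\le n^{-\epsilon}$, we have $E_\xi E_\pi e^h\le2^{r_2}\exp\{\frac\epsilon6r_1\log n+o(n)\}$. The prior is exchangeable, so $E_\pi e^h$ depends on $I_1$ and $I_2$ only through $(r_1,r_2)$. There are at most $n^3$ such pairs. Markov's inequality, a union bound and Jensen's inequality therefore give, whp,
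$$\mathrm{KL}(q_\vartheta)\ge-a\log\bar X+r_2\Big(\frac\epsilon2\log n-\log2\Big)-\frac\epsilon6r_1\log n-o(n).\tag{16}$$

*Step 3: optimizing over $\bar X$.* By Lemma 7.10, $Q^\circ/v\ge\bar X/w-o(1)$ for some $w=(1+o(1))v/\sigma_0^2$. Since $a\le n/2$,
$$-a\log\bar X+\frac{n\bar X}{2w}\ge a\min_{0<x\le1}\Big(\frac xw-\log x\Big)=a\Big\{\min\Big(1,\frac1w\Big)+\log_+\frac1w\Big\}.$$
We have $n/2-a\le(r_1+4)/2$, and $\log_+(1/v)=o(n)$ by Lemma 7.4. So replacing $a$ by $n/2$ on the right costs at most
$$\tfrac{r_1}2\log_+(1/v)+Cr_1+o(n).$$
The first of these terms is cancelled by the corresponding term of (15). Also,
$$\log v+\log_+(1/w)=\log\bar v+o(1),\qquad \min(1,1/w)=\sigma_0^2/\bar v+o(1).$$
Combining (15) and (16), we obtain
$$F^*\ge(k-r)\phi(T)+\frac\epsilon7r\log n+\frac n2\Big(\log\bar v+\frac{\sigma_0^2}{\bar v}\Big)-o(n).$$
Finally, $\phi(T)\ge\phi(n\zeta_n^2/\bar v)$, and the right side is $O(\log\log n)$ by Lemma 7.9. Hence
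$$F^*\ge\mathcal P(\bar v)+\frac\epsilon8r\log n-o(n).$$
Together with (14), this proves the first claim. Taking $v'=\bar v$ in (14) proves the second. ∎

**Proposition 7.12.** *Suppose $\bar v\to v_\infty<\infty$. Then $\hat\sigma^2\to v_\infty$ and $\|\hat f-f_0\|_n\to0$. Moreover, $\pi^*$ is consistent if and only if $v_\infty=\sigma_0^2$.*

*Proof.* By Proposition 7.11 and Lemma 7.4, $Ef_I\in\mathcal G_r$ with $r=o(n/\log n)$. Lemma 7.6(a) gives
$$Q_I\ge\|y-Ef_I\|_n^2\ge\sigma_0^2+\tfrac12\|Ef_I-f_0\|_n^2-o(1).\tag{17}$$
By Lemma 7.10, $Q\ge\sigma_0^2-o(1)$. Lemma 7.5 then gives $Q\sim v\sim\hat\sigma^2$. Hence $v\ge\sigma_0^2-o(1)$, and all three quantities converge to $v_\infty$. The same lemma shows that $\sigma^2$ concentrates at $v_\infty$ under $\pi^*$. In particular, $\pi^*$ is inconsistent if $v_\infty\ne\sigma_0^2$.

Since $t\asymp n$, Lemma 7.3 gives
$$\|y-\hat f\|_n^2\le R\le2G(t)/t\le\sigma_0^2+o(1).$$
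By Lemma 7.10, $\|\hat f-Ef_I\|_n\to0$. So (17) gives $\|\hat f-f_0\|_n\to0$.

Now suppose $v_\infty=\sigma_0^2$. Then $Q_I\le\sigma_0^2+o(1)$, and (17) gives $E\|f_I-f_0\|_n^2\to0$. By Lemma 7.4 and Markov's inequality, $f_I\in\mathcal G_r$ with $\pi^*$-probability tending to one. Lemma 7.6(b) then gives $d_M(f_I,f_0)\to0$ under $\pi^*$. The volume of the convex hull of the design tends to one, so Lemma 7.10 gives $d_M(f_\theta,f_I)\to0$. Hence $\pi^*$ is consistent. ∎
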